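# A Beta Law for Lost-in-the-Middle in Optimal Prediction from Long-Memory Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the cross-entropy objective can produce Lost-in-the-Middle on data in which no position is special. Tokens are drawn by a softmax from a stationary Gaussian topic process with correlations of order $k^{-\alpha}$, and the label depends on the topic of the whole document. For every vocabulary, the normalized adjoint-energy influence density of the Bayes predictor converges to the U-shaped $\mathrm{Beta}(\alpha,\alpha)$ density if $\alpha<1$. It converges to the uniform density if the correlations are summable. For next-token prediction with a scalar fractional topic, the profile is $p^{\alpha-1}(1-p)^{\alpha-3}$. In the document task with $\alpha<1$, every model that attains the Bayes learning curve to leading order has a U-shaped response to planted evidence, whatever its architecture. Gradient flow on a softmax attention head reaches such a model from a flat initialization. We also find the exact leading-order cost of removing the U shape, and a control law that attains it.

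**Keywords:** Lost-in-the-Middle; positional influence density; long memory; Bayes predictor; equilibrium measure; gradient flow.

**MSC 2020:** 68T07; 62M20; 60G10.

## 1 Introduction

Language models often use the two ends of a long prompt better than its middle [14]. Huan and Yuan [12] measure this effect by the expected squared gradient of the loss at each input position, normalized to a density on $(0,1)$. They ask whether the U shape can be derived from training, and whether a control law can remove it. Their boundary conclusions assume energy and correlation inequalities along the training path, and their evolution equation for the density does not close. We study the end point of training and ask:

> Which positional profile does the loss select when the data favor no position?

In a log-linear topic model of text, the answer depends only on the memory exponent of the data. Short memory gives a flat profile and long memory gives an explicit U. Measurements on natural text report a Hurst parameter near $0.70$ [2]. This corresponds to $\alpha\approx0.6$, on the long-memory side.

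### 1.1 Relation to prior work and novelty

**Position bias at fixed weights.** Wu et al. [21], Herasimchyk et al. [10] and Chowdhury [5] trace position bias to architectural features such as the causal mask and the residual path. Duerinckx, Geshkovski and Rossi [6] prove a U-shaped retrieval profile in a particle model with independent tokens and a prescribed recency bias. These theorems take the weights as given.

**Position bias from data.** Salvatore, Wang and Zhang [18] obtain a U shape experimentally by mixing two recall tasks, and interpret it as an optimal adaptation. Ma et al. [15] show that the Bayes reader ignores order for exchangeable contexts, and is tilted when different slots have different laws. Our data are stationary but not exchangeable, so neither case covers them.

**Linear prediction under long memory.** Adenstedt [1] found Beta-shaped weights for the best linear estimator of a mean. The relative efficiency of the sample mean is also known [1, 19]. Hosking [11] computed the finite predictor coefficients of fractional noise; see [13] for a general theory. The limiting shapes below and the constant (4.1) originate in this linear theory.

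**Model and methods.** The token model follows Arora et al. [3], with long memory obtained by superposing time scales as in Granger [8]. Random-walk representations and Langevin couplings for log-concave fields are due to Helffer and Sjöstrand [9], Naddaf and Spencer [16], and Funaki and Spohn [7].

**Novelty statement.** With discrete tokens, the Bayes predictor is a nonlinear filter for a non-Markov signal. It has no closed form, and its posterior is not uniformly log-concave as the context grows. We determine its position-resolved sensitivity, and we show that the U-shaped response is forced on every asymptotically efficient model. To our knowledge, this is the first derivation of Lost-in-the-Middle from the training objective on stationary data.

### 1.2 Mathematical viewpoint

The argument has three parts.

1. Correlated tokens are partly redundant, and a token near an end of the context has fewer correlated neighbors inside it. The optimal linear weights therefore minimize an energy, as electric charge does on a conductor. Under long memory they accumulate at both ends.
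2. The adjoint of the nonlinear Bayes predictor is obtained by running these weights through a randomly damped random walk. The damping is local and stationary, so it changes the size of the profile but not its shape.
3. The excess loss of an arbitrary model is bounded below by the energy of its response to planted evidence. Efficient models must therefore respond like the energy minimizer.

### 1.3 Contributions

Write $\beta_a(p)=[p(1-p)]^{a-1}/\mathrm B(a,a)$ for the symmetric Beta density, and put $\beta_*=\beta_{(1+\alpha)/2}$.

**Theorem 1.1 (Main conclusions).** *Under Assumptions 2.1 and 2.2, the following hold as the context length tends to infinity. Parts (i) and (iii)–(v) concern the document task.*

(i) *The influence density of the Bayes predictor converges in $L^1$ to $\beta_\alpha$. The limiting Lost-in-the-Middle index is positive if and only if $\alpha<1$ (Theorem 3.1).*

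(ii) *For next-token prediction with a scalar fractional topic, the influence profile is proportional to $p^{\alpha-1}(1-p)^{\alpha-3}$ (Theorem 3.2).*

(iii) *If $\alpha<1$, every efficient model has response profile $\beta_*$ (Theorem 4.1).*

(iv) *If $\alpha<1$, the least excess loss compatible with a target response profile is proportional to the Riesz energy of that profile. One attention head attains it (Theorem 4.1).*

(v) *Cross-entropy gradient flow on the position logits of that head, started from uniform attention, becomes efficient for every $\alpha<1$. Its influence density converges to $\beta_\alpha$ when $\alpha>1/2$ (Theorem 4.2).*

**Organization of the paper.** Section 2 defines the model and records the required potential theory. Section 3 treats the Bayes predictor. Section 4 treats arbitrary architectures, control and training. Section 5 lists limitations.

## 2 Long-Memory Contexts and Positional Influence

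### 2.1 Notation convention

The context length is $L$. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Constants $c,C>0$ do not depend on $L$. Scalar matrices act on vector-valued sequences coordinatewise.

For weights $w\in\mathbb R^L$ and a sequence $(x_j)$, put $x_w=\sum_jw_jx_j$. We write $w\Rightarrow g$ if the step function $p\mapsto Lw_{\lceil pL\rceil}$ converges to $g$ in $L^2(0,1)$.

### 2.2 The data model

**Assumption 2.1 (Vocabulary).** The base law $\mu$ of token embeddings is a compactly supported probability measure on $\mathbb R^r$ that is not carried by an affine hyperplane.

A finite vocabulary is the main example. Define

$$\Lambda(z)=\log\int e^{y\cdot z}\mu(dy),\qquad F_y(z)=e^{y\cdot z-\Lambda(z)},\qquad \mu_z(dy)=F_y(z)\mu(dy).$$

Thus $\mu_z$ is the softmax law with topic vector $z$. Each derivative of $\Lambda$ of positive order is bounded, and $\nabla^2\Lambda(z)$ is the covariance of $\mu_z$. For $y\in\operatorname{supp}\mu$,

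$$e^{-C|z|}\le F_y(z)\le e^{C|z|},\qquad ce^{-C|z|}I\preceq\nabla^2\Lambda(z)\preceq CI.\tag{2.1}$$

**Assumption 2.2 (Memory).** The process $(\zeta_j)_{j\in\mathbb Z}$ has $r$ independent centered stationary Gaussian coordinates, each with covariance

$$\gamma(k)=\int_{[0,1)}\lambda^{|k|}\,\nu(d\lambda),$$

where $\nu$ is a finite nonzero measure and $0^0=1$. The function $G(n)=\sum_{|k|\le n}\gamma(k)$ is regularly varying with index $1-\alpha$, where $0<\alpha\le1$.

In words, $\zeta$ is a superposition of autoregressive topics with different lifetimes. If $\gamma(k)\sim ck^{-a}$, then $\alpha=\min(a,1)$. Every summable $\gamma$ of this form has $\alpha=1$. We put $\varepsilon_L=G(L)/L=L^{-\alpha+o(1)}$.

The local topic is $Z_j=\xi+\zeta_j$. Given the topics, the tokens $x_j\sim\mu_{Z_j}$ are independent. The context is $x=(x_1,\dots,x_L)$. We consider two tasks.

* **Document task.** The document topic $\xi\sim N(0,I_r)$ is independent of $\zeta$. The label $Y\sim\mu_\xi$ is drawn independently of everything else given $\xi$. Put $Z_*=\xi$.
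* **Next-token task.** Here $\xi=0$ and $Y=x_{L+1}$. Put $Z_*=Z_{L+1}$.

In the document task, the joint law of $Y$ and a block of tokens does not depend on where the block sits. Every position is equally informative about the answer.

### 2.3 Adjoint sensitivities and positional influence

A *predictor* is a positive conditional density $q(y\mid x)$ with respect to $\mu$. The next definition is that of [12], without the numerical stabilizer in the index.

**Definition 2.3 (Influence).** Put

$$I_q(j)=\mathbb E|\nabla_{x_j}\log q(Y\mid x)|^2,\qquad \mathcal I_q=\sum_{j=1}^LI_q(j),\qquad \mathfrak m_q(p)=\frac{L\,I_q(\lceil pL\rceil)}{\mathcal I_q}.$$

For $0<\delta<1/2$, let $\bar m_{\rm left},\bar m_{\rm mid},\bar m_{\rm right}$ be the averages of $\mathfrak m_q$ over $(0,\delta)$, $(\delta,1-\delta)$ and $(1-\delta,1)$. The Lost-in-the-Middle index is

$$\mathsf{LIM}_\delta(q)=1-\frac{\bar m_{\rm mid}}{\min(\bar m_{\rm left},\bar m_{\rm right})}.$$

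Cross-entropy is minimized by the Bayes predictor

$$q^*(y\mid x)=\frac{\mathbb E\big[F_y(Z_*)\prod_{j\le L}F_{x_j}(Z_j)\big]}{\mathbb E\big[\prod_{j\le L}F_{x_j}(Z_j)\big]},\tag{2.2}$$

where the expectations are over the topics only. This formula is smooth in the embeddings, and we use it to define input gradients when the vocabulary is finite. Differentiation gives the input adjoint

$$P(j):=-\nabla_{x_j}\log q^*(Y\mid x)=\mathbb E[Z_j\mid x]-\mathbb E[Z_j\mid x,Y].\tag{2.3}$$

By (2.1) and Jensen's inequality, $1/q^*(y\mid x)\le\mathbb E[e^{C|Z_*|}\mid x]$. Hence every moment of $\sup_y1/q^*(y\mid x)$ is bounded uniformly in $L$.

### 2.4 The random walk and the equilibrium weights

For a finite interval $W\subset\mathbb Z$, let $Q^W$ be the inverse of $(\gamma(i-j))_{i,j\in W}$. The *trace* of a walk on $W$ is the chain obtained by deleting the time spent outside $W$.

**Lemma 2.4 (Random walk).** *The function $\gamma(i-j)$ is the Green function of a continuous-time walk on $\mathbb Z$ with killing rate $\omega_0\ge0$ and symmetric jump rates $J(k)$, where $J(0)=0$. The rates are convex on $k\ge1$, and $\omega=\omega_0+\sum_kJ(k)$ is finite. The trace on $W$ has generator $-Q^W=K^W-\omega I$, where*

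$$K^W_{ij}=J(i-j)+\sum_{y\notin W}J(i-y)\,\mathbb P_y(\text{the first visit to }W\text{ is at }j).\tag{2.4}$$

In particular, $H^W_t=e^{-tQ^W}$ is symmetric and substochastic, and $|Q^W|\le2\omega$.

Let $\Sigma=(\gamma(i-j))_{i,j\le L}$ and $|w|_\Sigma^2=w^\top\Sigma w$. Note that $|\Sigma|\le G(L)$. Define

$$e=\Sigma^{-1}\mathbf 1,\qquad \kappa_L=\sum_je_j,\qquad w^*=e/\kappa_L.$$

Since $\Sigma w^*$ is constant,

$$|w|_\Sigma^2=\kappa_L^{-1}+|w-w^*|_\Sigma^2\quad\text{whenever }\textstyle\sum_jw_j=1.\tag{2.5}$$

The limiting energy is

$$\mathcal E(g)=\frac{1-\alpha}2\int_0^1\!\!\int_0^1\frac{g(p)g(p')}{|p-p'|^\alpha}\,dp\,dp'\quad(\alpha<1),\qquad \mathcal E(g)=\int_0^1g^2\quad(\alpha=1).$$

**Proposition 2.5 (Equilibrium weights).**

(i) *If $w\Rightarrow g$, then $|w|_\Sigma^2/\varepsilon_L\to\mathcal E(g)$.*

(ii) *The weights $w_j^*$ are positive and $w^*\Rightarrow\beta_*$. Hence $\kappa_L^{-1}\sim\varepsilon_L\mathcal E(\beta_*)$.*

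(iii) *For all $v\in\mathbb R^L$ and $n\le L$, we have $|\sum_{j\le n}v_j|^2\le C|v|_\Sigma^2/\varepsilon_L$.*

Both results are proved in Appendix A.

The mean embedding given $\xi=z$ is $\Psi(z)=\mathbb E\nabla\Lambda(z+\zeta_1)$. By (2.1), $D\Psi(z)\succeq ce^{-C|z|}I$. So $\Psi$ is a diffeomorphism onto an open set, and

$$|z-z'|\le Ce^{C(|z|+|z'|)}|\Psi(z)-\Psi(z')|.\tag{2.6}$$

**Lemma 2.6 (Concentration).** *For every probability vector $a$, the variable $x_a-\Psi(\xi)$ is sub-Gaussian with variance proxy $C|a|_\Sigma^2$.*

*Proof.* Given the topics, Hoeffding's inequality applies to $\sum_ja_j(x_j-\nabla\Lambda(Z_j))$, with proxy $C|a|^2\le C|a|^2_\Sigma$. Given $\xi$, the sum $\sum_ja_j\nabla\Lambda(\xi+\zeta_j)$ has mean $\Psi(\xi)$. Since $a$ and $\gamma$ are nonnegative, it is a $C|a|_\Sigma$-Lipschitz function of the standard Gaussian vector $\Sigma^{-1/2}\zeta$. Gaussian concentration completes the proof. ∎

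## 3 The Influence Density of the Bayes Predictor

### 3.1 The two limit laws

**Theorem 3.1 (Beta law).** *In the document task, $\mathcal I_{q^*}\asymp1/L$ and*

$$\mathfrak m_{q^*}\longrightarrow\beta_\alpha\quad\text{in }L^1(0,1).$$

*Consequently, for every $\delta\in(0,1/2)$,*

$$\mathsf{LIM}_\delta(q^*)\longrightarrow\frac{u_\delta-\delta}{(1-2\delta)u_\delta},\qquad u_\delta=\int_0^\delta\beta_\alpha.$$

*The limit is positive if $\alpha<1$ and zero if $\alpha=1$.*

The limit does not depend on the vocabulary, the embedding dimension or the strength of the topics. For $\alpha=1/2$ it is the arcsine law, and $\mathsf{LIM}_{1/4}\to1/2$.

For $0<d<1/2$, fractional noise $\mathrm{ARFIMA}(0,d,0)$ satisfies Assumption 2.2 with

$$\nu(d\lambda)=\pi^{-1}\sin(\pi d)\,\lambda^{d-1}(1-\lambda)^{-2d}\,d\lambda,\qquad\alpha=1-2d.$$

**Theorem 3.2 (Next-token law).** *In the next-token task, let $r=1$, let the vocabulary be finite, and let $\zeta$ be this fractional noise. For every $b\in(0,1)$ there are constants $c_L\asymp1$ such that*

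$$\int_0^b\Big|L^{3-\alpha}I_{q^*}(\lceil pL\rceil)-c_L\,p^{\alpha-1}(1-p)^{\alpha-3}\Big|\,dp\longrightarrow0.$$

This profile is log-convex and diverges at both ends. Its unique minimum is at $p=d/(1+2d)$. Thus the optimal next-token predictor has a primacy effect, although the topic correlation decreases with distance. The recency arm is much stronger, so an index with equal margins need not be positive here.

### 3.2 Posterior dynamics and damping

Let $B_i$, $i\in\mathbb Z$, be independent two-sided Brownian motions in $\mathbb R^r$, independent of the data. For a finite interval $W$ and $\theta\in\mathbb R^r$, consider

$$dX_i=\big[-(Q^W(X-\theta\mathbf 1))_i+x_i-\nabla\Lambda(X_i)\big]dt+\sqrt2\,dB_i,\qquad i\in W.\tag{3.1}$$

This is the Langevin equation for the law of $(Z_i)_{i\in W}$ given $\xi=\theta$ and the tokens in $W$. Its drift is Lipschitz and strongly dissipative. Solutions started in the remote past therefore converge to a stationary solution $X^{W,\theta}$. This solution is a measurable function of $\theta$ and $(x_i,B_i)_{i\in W}$, and the function is the same for all translates of $W$.

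For two continuous processes $X,X'$ indexed by $W$, put

$$M_i(t)=\int_0^1\nabla^2\Lambda\big(uX_i(t)+(1-u)X'_i(t)\big)\,du.$$

Let $U(t)$ be the propagator from time $-t$ to time $0$ of $\dot\Delta=-(Q^W+M)\Delta$, where $M$ is block diagonal. Denote its $r\times r$ blocks by $U_{jk}(t)$. Since $Q^W$ is positive definite, a stationary solution of $\dot\Delta=-(Q^W+M)\Delta+f$, with $f$ stationary and integrable, satisfies

$$\Delta_j(0)=\int_0^\infty\sum_kU_{jk}(t)f_k(-t)\,dt.\tag{3.2}$$

Neither $Q^W$ nor $M$ need be bounded below uniformly. The next lemma recovers a uniform decay rate by averaging over the data.

**Lemma 3.3 (Damping).** *Suppose that each $X_i(t)$ and each $X_i'(t)$ has the law of $Z_1$. Then, uniformly in $W$,*

$$|U_{jk}(t)|\le H_t^W(j,k),\qquad \|U_{jk}(t)\|_4\le C(1+t)^{-5}H^W_t(j,k).$$

*Proof.* Let $S$ be an independent copy of the trace on $W$, started at $j$. Until it is killed, let $O_t$ solve $\dot O_t=-O_tM_{S_t}(-t)$ with $O_0=I$. Then

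$$U_{jk}(t)=\mathbb E^S\big[O_t\mathbf 1_{\{S_t=k\}}\big],\tag{3.3}$$

because both sides solve $\partial_tU=-U(Q^W+M(-t))$ with $U(0)=I$.

Let $\lambda_u$ be the least eigenvalue of $M_{S_u}(-u)$. Then $|O_t|\le\exp(-\int_0^t\lambda_u\,du)\le1$. By Jensen's inequality,

$$|O_t|\le C\Big(\int_0^t\lambda_u\,du\Big)^{-5}\le Ct^{-6}\int_0^t\lambda_u^{-5}\,du.$$

For a fixed path $S$, (2.1) and the Gaussian marginals give $\|\lambda_u^{-5}\|_4\le C$. Apply Minkowski's inequality to (3.3). ∎

We now fix the pair $(X,X')$ for each task.

* **Document task.** Let $W=[1,L]$. Draw $\theta,\theta'$ from the law of $\xi$ given $x$, independently of each other and of everything else given $x$. Put $X=X^{W,\theta}$ and $X'=X^{W,\theta'}$.
* **Next-token task.** Let $N=L+1$, $W=[1,N]$ and $\theta=\theta'=0$. Put $X=X^{W,0}$. Let $X'$ be the stationary solution of (3.1) with the term $x_N-\nabla\Lambda(X_N)$ deleted.

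At each time, these processes are samples from a posterior. Averaged over the data, a posterior sample has the prior law, so Lemma 3.3 applies. We write $\widehat{\mathbb E}$ for the average over $(\theta,\theta',B)$ with all topics, tokens and $Y$ held fixed.

The pairs $(\theta,x)$ and $(\xi,x)$ have the same law. Lemma 2.6 with uniform weights, together with (2.6), therefore gives

$$\|\theta-\xi\|_m+\|\theta'-\xi\|_m\le C_m\sqrt{\varepsilon_L}\qquad(m<\infty).\tag{3.4}$$

Put $\chi_j(t)=\sum_kU_{jk}(t)$. Let $\chi_j^n(t)$ be the same quantity for the window $V=[j-2n,j+2n]$ and the pair $(X^{V,\xi},X^{V,\xi})$. Both matrices have norm at most one.

**Lemma 3.4 (Locality).** *For each $t$,*

$$\lim_{n\to\infty}\limsup_{L\to\infty}\max_{2n<j\le L-2n}\|\chi_j(t)-\chi^n_j(t)\|_4=0.$$

*Proof.* All limits are taken in the stated order. The Brownian terms cancel in $\Delta=X|_V-X^{V,\xi}$. Hence $\Delta$ satisfies (3.2) on $V$, for the pair $(X|_V,X^{V,\xi})$, with

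$$f=Q^V(X|_V-\xi\mathbf 1)-\big(Q^W(X-\theta\mathbf 1)\big)\big|_V.$$

By (2.4), the $k$th rows of $Q^V$ and $Q^W$ differ in $\ell^1$ by at most $C\tau_k$, where $\tau_k=\sum_{y\notin V}J(k-y)$. So $\|f_k\|_2\le C(\tau_k+\sqrt{\varepsilon_L})$ by (3.4). Lemma 3.3 gives

$$\|\Delta_i(0)\|_1\le C\sqrt{\varepsilon_L}+C\int_0^\infty(1+u)^{-5}\sum_kH_u^V(i,k)\tau_k\,du.$$

The trace agrees with the original walk until the walk leaves $V$. If $|i-j|\le n$, then in bounded time the walk from $i$ stays at distance at least $n/2$ from $V^c$, or is killed, with probability tending to one. At such sites $\tau_k\to0$ uniformly. By dominated convergence, $\|\Delta_i(0)\|_1\to0$ uniformly for $|i-j|\le n$.

The same holds for $X'$ and, by stationarity, at every time. Since $\nabla^2\Lambda$ is Lipschitz, $M_i-\nabla^2\Lambda(X_i^{V,\xi})\to0$ in $L^1$ at these sites.

Now use (3.3), building both traces from one walk started at $j$. The probability that it jumps out of $[j-n,j+n]$ before time $t$ tends to zero. Otherwise the traces coincide, and the two matrices $O_t$ differ by at most

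$$\int_0^t\big|M_{S_u}(-u)-\nabla^2\Lambda(X^{V,\xi}_{S_u}(-u))\big|\,du.$$

This gives convergence in $L^1$. Boundedness gives convergence in $L^4$. ∎

### 3.3 Transfer from weights to influence

For a random sequence $P'$, put $[P']^2=L\sum_{j\le L}\mathbb E|P'(j)|^2$. We say that $P'$ *has shape $w$* if

$$\inf_{c\in\mathbb R}\;L\sum_{j\le L}\big|\mathbb E|P'(j)|^2-cw_j^2\big|\longrightarrow0.$$

By Cauchy–Schwarz, replacing $P'$ by $P''$ changes this infimum by at most $[P'-P'']([P']+[P''])$. So a sequence bounded in $[\,\cdot\,]$ has shape $w$ whenever it can be approximated arbitrarily well, as $L\to\infty$, by sequences of shape $w$. The same is true for sums over a subrange of indices.

**Proposition 3.5 (Transfer).** *Let $w\Rightarrow g$. Let $A(t)$ be any measurable $\mathbb R^r$-valued process, depending on the data and on $(\theta,\theta',B)$, with $\sup_{L,t}\|A(t)\|_4<\infty$. Then*

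$$P'(j)=\widehat{\mathbb E}\int_0^\infty\sum_{k\le L}U_{jk}(t)\,w_k\,A(t)\,dt$$

*is bounded in $[\,\cdot\,]$ and has shape $w$.*

*Proof.* In the next-token task set $w_N=0$.

*Step 1: truncate time.* The matrix $H_t^W$ contracts $\ell^2$, and $L|w|^2$ is bounded. By Lemma 3.3, $[P']\le C$, and the times $t>T$ contribute at most $CT^{-4}$. Fix $T$.

*Step 2: replace $w_k$ by $w_j$.* By Jensen's inequality, the error is at most

$$C\int_0^T\Big(L\sum_{j,k}H_t^W(j,k)(w_j-w_k)^2\Big)^{1/2}dt.$$

The integrand is a seminorm in $w$, bounded by $2\sqrt L\,|w|$. Suppose first that $w_j=\psi(j/L)/L$ with $\psi\in C_c(0,1)$. From a site at distance more than $n$ from the ends, the trace moves more than $n$ by time $t$ with a probability that tends to zero as $n\to\infty$, uniformly in $L$. So the integrand tends to zero. Since $C_c(0,1)$ is dense in $L^2$, the same holds whenever $w\Rightarrow g$.

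*Step 3: localize.* Convergence in $L^2$ implies $\max_jLw_j^2\to0$. Hence the $4n$ sites nearest the ends are negligible. By Lemma 3.4, it remains to treat, for fixed $T$ and $n$,

$$P''(j)=w_j\,\widehat{\mathbb E}\int_0^T\chi_j^n(t)A(t)\,dt.$$

*Step 4: average over positions.* Redraw $(\theta,\theta',B)$ independently given the data, and mark the new copy with a tilde. Then

$$\mathbb E|P''(j)|^2=w_j^2\int_0^T\!\!\int_0^T\mathbb E\big[\tilde A(u)^\top\Xi_j\,A(t)\big]\,du\,dt,\qquad \Xi_j=\tilde\chi_j^n(u)^\top\chi_j^n(t).$$

For fixed $u,t$, the matrix $\Xi_j$ is a bounded function of $\xi$ and $(x_i,B_i,\tilde B_i)_{|i-j|\le2n}$. The function depends on neither $j$ nor $L$.

A stationary Gaussian sequence with $\gamma(k)\to0$ is mixing. So is any factor of its product with an i.i.d. sequence. Hence $(\Xi_j)$ is stationary and mixing given $\xi$. With $\bar\Xi=\mathbb E[\Xi_0\mid\xi]$, the covariances of $\Xi_j-\bar\Xi$ tend to zero with the lag. The numbers $Lw_j^2$ have bounded sum and vanishing maximum, so

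$$\sup_{\epsilon_j=\pm1}\Big\|L\sum_j\epsilon_jw_j^2(\Xi_j-\bar\Xi)\Big\|_2\longrightarrow0.$$

Take $c=\iint\mathbb E[\tilde A(u)^\top\bar\Xi A(t)]\,du\,dt$, and let $\epsilon_j$ be the sign of $\mathbb E|P''(j)|^2-cw_j^2$. Hölder's inequality and dominated convergence in $(u,t)$ show that $P''$ has shape $w$. ∎

### 3.4 Proof of the Beta law

*The shape.* The difference $\Delta=X-X'$ solves

$$\dot\Delta=-(Q^W+M)\Delta+f,\qquad f_k=e_k(\theta-\theta').$$

By (2.3) and Bayes' rule, $P(j)=-\operatorname{Cov}(Z_j,F_y(\xi)\mid x)/q^*(y\mid x)$ at $y=Y$. Given $x$, both $(\theta,X(0))$ and $(\theta',X'(0))$ have the posterior law of $(\xi,Z)$. Moreover, $X(0)$ is independent of $\theta'$, and $X'(0)$ is independent of $\theta$. The covariance therefore equals $\frac12\widehat{\mathbb E}[\Delta_j(0)(F_y(\theta)-F_y(\theta'))]$.

By (3.2), $P$ has the form in Proposition 3.5, with $w=w^*$ and

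$$A(t)\equiv-\kappa_L(\theta-\theta')\,\frac{F_Y(\theta)-F_Y(\theta')}{2q^*(Y\mid x)}.$$

We have $|A|\le C\kappa_L|\theta-\theta'|^2e^{C(|\theta|+|\theta'|)}/q^*(Y\mid x)$. This is bounded in $L^4$ by (3.4), because $\kappa_L\varepsilon_L\le C$. Thus $L\mathcal I_{q^*}\le C$, and $P$ has shape $w^*$.

*No cancellation.* We must show that $L\mathcal I_{q^*}\ge c$. Let

$$\bar Z=\mathbb E[\xi\mid Z_1,\dots,Z_L]=\sum_jv_jZ_j,\qquad v=\frac{\kappa_L}{1+\kappa_L}\,w^*.$$

The residual $\xi-\bar Z\sim N(0,I/(1+\kappa_L))$ is independent of $(Z_1,\dots,Z_L,x)$. Hence $\mathbb E[Y\mid Z_1,\dots,Z_L,x]=\Psi_L(\bar Z)$, where $\Psi_L$ is a Gaussian smoothing of $\nabla\Lambda$. By (2.1), $D\Psi_L(z)\succeq ce^{-C|z|}I$.

Let $\bar Z'$ be an independent copy of $\bar Z$ given $x$. By (2.3),

$$\begin{aligned}-\mathbb E\Big[Y\cdot\sum_jv_jP(j)\Big]&=\tfrac12\,\mathbb E\big[(\Psi_L(\bar Z)-\Psi_L(\bar Z'))\cdot(\bar Z-\bar Z')\big]\\&\ge c\,\mathbb E\big[e^{-C(|\bar Z|+|\bar Z'|)}|\bar Z-\bar Z'|^2\big].\end{aligned}\tag{3.5}$$

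The negative log-density of $(Z_1,\dots,Z_L)$ given $x$ has Hessian at most $\Sigma^{-1}+CI\preceq C'I$. A one-dimensional density $e^{-h}$ with $h''\le C'$ is bounded by $\sqrt{C'/2\pi}$, as one sees by expanding at its mode. Conditioning on orthogonal complements shows that every unit linear functional has a posterior density with this bound.

It follows that $|\bar Z-\bar Z'|\ge c|v|$ with probability at least $3/4$. Also $|\bar Z|+|\bar Z'|\le C$ with probability at least $3/4$. So the right side of (3.5) is at least $c|v|^2$. The left side is at most $C|v|\,\mathcal I_{q^*}^{1/2}$. Thus $\mathcal I_{q^*}\ge c|v|^2\ge c/L$.

*Normalization.* The two parts together give

$$\sum_j\Big|\frac{I_{q^*}(j)}{\mathcal I_{q^*}}-\frac{(w_j^*)^2}{|w^*|^2}\Big|\longrightarrow0.$$

Since $w^*\Rightarrow\beta_*$ and $\beta_*^2$ is proportional to $\beta_\alpha$, we obtain $\mathfrak m_{q^*}\to\beta_\alpha$ in $L^1$. The formula for the index follows. For $\alpha<1$, the density $\beta_\alpha$ decreases strictly on $(0,1/2)$, so $u_\delta>\delta$. ∎

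### 3.5 Proof of the next-token law

Write $K=K^W$ and $H_t=H_t^W$. Here $\Delta=X-X'$ is forced only at site $N$, by the bounded process $f=Y-\Lambda'(X'_N)$. By (2.3) and (3.2),

$$P(j)=-\widehat{\mathbb E}\int_0^\infty U_{jN}(t)f(-t)\,dt.\tag{3.6}$$

We show that a distant site $j$ is reached through one long jump, whose landing distribution plays the role of $w$.

*Step 1: the jump rates.* Let $\phi_i(j)$ be the coefficient of $\zeta_j$ in $\mathbb E[\zeta_i\mid\zeta_1,\dots,\zeta_{i-1}]$, and let $v_i$ be the prediction variance. Hosking's formulas [11] give $v_i\downarrow1$ and

$$\phi_i(j)=a_{i-j}\frac{\Gamma(j-d)\Gamma(i)}{\Gamma(j)\Gamma(i-d)}\asymp\Big(\frac ij\Big)^d(i-j)^{-1-d},\qquad a_k=\frac{d\,\Gamma(k-d)}{\Gamma(1-d)\,k!}.$$

The innovations factorization of $Q^W$ gives, for $j<i$,

$$0\le K_{ji}=\frac{\phi_i(j)}{v_i}-\sum_{l=i+1}^N\frac{\phi_l(i)\phi_l(j)}{v_l}\le\phi_i(j).\tag{3.7}$$

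Fix $b<b'<1$. For each fixed $l\ge0$, it follows that

$$K_{k,N-l}=(h_l+o(1))\,\phi_N(k)\quad\text{uniformly in }k\le b'L,\qquad h_l=1-\sum_{m=1}^la_m.\tag{3.8}$$

Put $w_k=L^d\phi_N(k)\mathbf 1_{\{k\le b'L\}}$. Since $2d<1$, Stirling's formula and dominated convergence give

$$w\Rightarrow c\,p^{-d}(1-p)^{-1-d}\,\mathbf 1_{\{p\le b'\}}.$$

*Step 2: long displacements.* By (3.7), for all $i$ and all $\ell>0$,

$$\sum_{j\le i-\ell}K_{ji}\le C\ell^{-d},\qquad \Big(\sum_{j\le i-\ell}K_{ji}^2\Big)^{1/2}\le C\ell^{-1/2-d}.$$

By time $t$, the trace makes a Poisson number $m$ of steps, of mean $\omega t$, with kernel $K/\omega$. To move a distance $\ell$ to the left, one of these steps must move at least $\ell/m$ to the left. We sum over the choice of this step. The earlier steps contract $\ell^1$, and the later steps contract $\ell^2$. Averaging over $m$ gives

$$\mathbb P_i\big(\text{the trace visits }[1,i-\ell]\text{ by time }t\big)\le C(1+t)^2\ell^{-d},\tag{3.9}$$

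$$\Big(\sum_{j\le i-\ell}H_t(j,i)^2\Big)^{1/2}\le C(1+t)^2\ell^{-1/2-d}.\tag{3.10}$$

*Step 3: reduction to Proposition 3.5.* Restrict the norm $[\,\cdot\,]$ to $j\le bL$. By Lemma 3.3 and (3.10), $[L^dP]\le C$, and the times $t>T$ in (3.6) contribute at most $CT^{-2}$.

Fix $T$ and $n$, and let $D=(N-n,N]$. Let $U^D(u,t)$ be the propagator from $-t$ to $-u$ of the linear system restricted to $D$. For $j\notin D$, Duhamel's formula gives

$$U_{jN}(t)=\int_0^t\sum_{k\notin D}\sum_{i\in D}U_{jk}(u)\,K_{ki}\,U^D_{iN}(u,t)\,du.$$

The propagator $U^D$ is dominated by the kernel of the trace killed on leaving $D$. So the total mass of $K_{ki}U^D_{iN}(u,t)\,du$ is at most the probability of reaching $W\setminus D$ by time $T$. By (3.9), this is at most $C_Tn^{-d}$. By (3.10), the terms with $k>b'L$ then contribute at most $C_Tn^{-d}$ to $[L^dP]$.

In the remaining terms we use (3.8), at a cost $o(1)$. What is left of $L^dP$ has the form in Proposition 3.5, with the weights $w$ of Step 1 and the bounded process

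$$A(u)=-\mathbf 1_{\{u\le T\}}\sum_{i\in D}h_{N-i}\int_u^TU^D_{iN}(u,t)f(-t)\,dt.$$

Let $L$, then $n$, then $T$ tend to infinity. We conclude that $L^dP$ has shape $w$ on $j\le bL$.

*Step 4: no cancellation.* Since $r=1$, (3.3) and (3.7) give

$$U_{jN}(t)\ge e^{-Ct}H_t(j,N)\ge c\,te^{-C't}\phi_N(j).$$

Let $y_+$ be the largest embedding. On the event $\{Y=y_+\}$, we have $f>0$. This event has a fixed positive probability, and $X_N'(t)$ has a fixed Gaussian law. Hence $\mathbb E[f(t);Y=y_+]\ge c$. By (3.6), $\mathbb E|P(j)|\ge c\,\phi_N(j)$.

Together with $[L^dP]\le C$, this shows that the proportionality constant in Step 3 is of order one. Substituting $2d=1-\alpha$ proves the theorem. ∎

## 4 Arbitrary Architectures, Gradient Flow and Influence Control

This section concerns the document task.

### 4.1 Efficient models and the price of balance

The excess cross-entropy of a predictor over an oracle that knows $\xi$ is

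$$\mathcal R(q)=\mathbb E\,\mathrm{KL}\big(\mu_\xi\,\big\|\,q(\cdot\mid x)\mu\big).$$

We call a sequence of predictors *efficient* if $\mathcal R(q)/\mathcal R(q^*)\to1$. Put $\mathcal F=\mathbb E\operatorname{tr}\nabla^2\Lambda(\xi)$ and $m_q(x)=\int y\,q(y\mid x)\mu(dy)$. The *response* at position $j$ is

$$\rho_q(j)=\mathbb E\big[m_q(x)\cdot(x_j-\nabla\Lambda(Z_j))\big].$$

For a finite vocabulary, this is an infinitesimal needle-in-a-haystack test. Plant evidence for the answer $y$ at position $j$ by drawing $x_j$ from $\mu_{Z_j+ty}$. Then $\rho_q(j)$ is the derivative at $t=0$ of the probability that the model answers $y$, summed over $y$. It depends only on the input–output behavior of the model.

A sequence has *response profile* $g$ if $\mathcal F^{-1}\sum_{j\le pL}\rho_q(j)\to\int_0^pg$ uniformly in $p$.

Our reference model is one attention head followed by a tokenwise map. Let $\ell_L=(\log L)^{2/3}$. Fix a smooth cutoff $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\mathsf T(\Psi(z))=\psi(|z|-\ell_L)\,z$, and put $\mathsf T=0$ outside the range of $\Psi$. For attention weights $a$ in the probability simplex, define

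$$q_a(y\mid x)=F_y\big(\mathsf T(x_a)\big).$$

The map $\mathsf T$ uses $\gamma$ only through $\gamma(0)$. The influence $I_{q_a}(j)$ is exactly proportional to $a_j^2$.

**Theorem 4.1 (Every architecture).** *Let $\alpha<1$.*

(i) *The Bayes learning curve is $\mathcal R(q^*)\sim\frac12\mathcal F\,\mathcal E(\beta_*)\,\varepsilon_L$. Every efficient sequence has response profile $\beta_*$.*

(ii) *Let $g$ be a probability density of bounded variation. Every sequence with response profile $g$ satisfies*

$$\liminf_{L\to\infty}\frac{\mathcal R(q)}{\mathcal R(q^*)}\ge\frac{\mathcal E(g)}{\mathcal E(\beta_*)}>1.$$

*The head $q_a$ with $a_j=\int_{(j-1)/L}^{j/L}g$ has this profile and attains the bound.*

(iii) *Let $\mu$ be uniform on a ball. Let $q$ be an efficient sequence of $C^1$ predictors with $\sup_L\mathbb E\int q^4\,d\mu<\infty$ and $L\mathcal I_q\le C_1$. Then, for $0<\delta\le1/4$,*

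$$\liminf_{L\to\infty}\mathsf{LIM}_\delta(q)\ge1-C\,C_1\,\delta^{1-\alpha},$$

*where $C$ does not depend on $C_1$ or $\delta$. The same holds for a finite vocabulary if $|\nabla_{x_j}\log q|$ in Definition 2.3 is replaced by the largest change in $\log q$ under a substitution of token $j$.*

By (iii), a regularizer that flattens the influence density must either lose efficiency or make $L\mathcal I_q$ unbounded. By (ii) and (A.2), the factor paid for a flat response is

$$\frac{\mathcal E(1)}{\mathcal E(\beta_*)}=\frac{\Gamma(1-d)}{(1+2d)\,\Gamma(1+d)\,\Gamma(2-2d)},\qquad d=\frac{1-\alpha}2.\tag{4.1}$$

This is the classical inefficiency of the sample mean, and the theorem shows that no nonlinear model avoids it. The price is small: the factor is about $1.014$ at $\alpha=0.6$.

### 4.2 Gradient flow creates the U shape

Parametrize the attention weights by position logits, $a=\operatorname{softmax}(\vartheta)$. Run full-batch gradient flow

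$$\dot\vartheta_s=-\nabla_\vartheta\mathcal R(q_a),\qquad\vartheta_0=0.$$

The initial influence density is exactly uniform.

**Theorem 4.2 (Training).** *There are finite times $s_L$ such that the following hold as $L\to\infty$, for any training times $s\ge s_L$.*

(i) *If $\alpha<1$, the trained predictors are efficient and have response profile $\beta_*$.*

(ii) *If $1/2<\alpha\le1$, their influence densities converge to $\beta_\alpha$ in $L^1$.*

(iii) *With the loss $\frac12|Y-W_Vx_a|^2$, for a fixed value matrix $W_V\ne0$, the conclusion of (ii) holds for every $\alpha\in(0,1]$.*

### 4.3 The risk of an attention head

Put $\mathsf W=D\Psi(\xi)^{-1}\nabla^2\Lambda(\xi)D\Psi(\xi)^{-1}$ and

$$\hat\gamma(k)=\mathbb E\big[(x_0-\Psi(\xi))^\top\mathsf W\,(x_k-\Psi(\xi))\big].$$

Given $\xi$, expand $\nabla\Lambda(\xi+\zeta_j)$ in Hermite polynomials of $\zeta_j$. The linear term is $D\Psi(\xi)\zeta_j$. Mehler's formula gives

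$$\hat\gamma(k)=\mathcal F\gamma(k)+\sum_{m\ge2}c_m\gamma(k)^m+c_0\mathbf 1_{\{k=0\}},\tag{4.2}$$

with $c_m\ge0$ and $c_0>0$. The last term comes from the sampling noise of the tokens.

Powers of $\gamma$ are again mixtures of exponentials. Also $\hat\gamma=\mathcal F\gamma+O(\gamma^2)$. So $\sum_{|k|\le n}\hat\gamma(k)$ is asymptotic to $\mathcal FG(n)$ if $G$ is unbounded, and converges otherwise. Hence $\hat\gamma$ satisfies Assumption 2.2 with the same $\alpha$.

Let $\hat\Sigma$ be its Toeplitz matrix and $\hat w$ its equilibrium weights. Then $\hat\Sigma\succeq\mathcal F\Sigma+c_0I$. By Proposition 2.5, $\hat w$ is positive and $\hat w\Rightarrow\beta_*$.

**Lemma 4.3 (Quadratic approximation).** *Fix $C_0$, and let $\mathcal C$ be the set of probability vectors with $|a|^2_{\hat\Sigma}\le C_0\varepsilon_L$. There is $\sigma_L=L^{o(1)}\varepsilon_L$ such that, for $a\in\mathcal C$ and $\sum_jv_j=0$,*

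$$\big|\mathcal R(q_a)-\tfrac12|a|^2_{\hat\Sigma}\big|\le\sigma_L\sqrt{\varepsilon_L},\tag{4.3}$$

$$\big|\nabla_a\mathcal R(q_a)\cdot v-a^\top\hat\Sigma v\big|\le\sigma_L|v|_{\hat\Sigma},\tag{4.4}$$

$$|\rho_{q_a}-\mathcal Fa|_\Sigma\le\sigma_L.\tag{4.5}$$

*Proof.* Let $\eta=x_a-\Psi(\xi)$. By Lemma 2.6, the event

$$\Omega=\{|\xi|\le\ell_L,\ |\eta|\le\sqrt{\varepsilon_L}\log L\}$$

fails with probability smaller than any power of $1/L$. Since $e^{C\ell_L}=L^{o(1)}$, the map $\mathsf T$ and its first three derivatives are bounded by $L^{o(1)}$. Also $|x_v|\le C\sqrt L\,|v|_{\hat\Sigma}$. So $\Omega^c$ is negligible in all three estimates.

We have $\mathcal R(q_a)=\mathbb E\,h(x_a)$, where $h(u)=\mathrm{KL}(\mu_\xi\|\mu_{\mathsf T(u)})$. On $\Omega$, the function $h$ and its gradient vanish at $\Psi(\xi)$, and its Hessian there is $\mathsf W$. Taylor's formula gives

$$h(x_a)=\tfrac12\eta^\top\mathsf W\eta+O(L^{o(1)}\varepsilon_L^{3/2}),\qquad\nabla h(x_a)=\mathsf W\eta+O(L^{o(1)}\varepsilon_L).$$

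The first expansion proves (4.3). For (4.4), pair the second with $x_v=\sum_jv_j(x_j-\Psi(\xi))$. Since $\mathsf W\succeq L^{-o(1)}I$ on $\Omega$, we have $\mathbb E[|x_v|^2;\Omega]\le L^{o(1)}|v|^2_{\hat\Sigma}$, which controls the error.

For any predictor, $\rho_q(j)$ is the expected divergence in $Z_j$ of $\mathbb E[m_q(x)\mid Z]$. Gaussian integration by parts therefore gives

$$\mathbb E[m_q\cdot\zeta_w]=w^\top\Sigma\rho_q\quad(w\in\mathbb R^L),\qquad\mathbb E[m_q\cdot\xi]=\sum_j\rho_q(j).\tag{4.6}$$

On $\Omega$,

$$m_{q_a}=\nabla\Lambda(\xi)+\nabla^2\Lambda(\xi)D\Psi(\xi)^{-1}\eta+O(L^{o(1)}\varepsilon_L).$$

Moreover, $\mathbb E[\eta\,\zeta_w^\top\mid\xi]=(w^\top\Sigma a)\,D\Psi(\xi)$. Thus $|w^\top\Sigma(\rho_{q_a}-\mathcal Fa)|\le\sigma_L|w|_\Sigma$ for all $w$, which is (4.5). ∎

### 4.4 Proof of Theorem 4.1

*A lower bound for every predictor.* For a bounded function $h\le1/2$, Jensen's inequality gives

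$$\mathrm{KL}(\mu_\xi\|q\mu)\ge\int h\,q\,d\mu+\int\log(1-h)\,d\mu_\xi.$$

Take $h(y)=(y-\nabla\Lambda(\xi))\cdot\zeta_w\,\mathbf 1_{\{|\zeta_w|\le c\}}$, with $c$ so small that $|h|\le1/2$. Then $\log(1-h)\ge-h-h^2/2-|h|^3$. The variable $\zeta_w\sim N(0,|w|_\Sigma^2I)$ is independent of $\xi$. Taking expectations and using (4.6) gives

$$\mathcal R(q)\ge w^\top\Sigma\rho_q-\tfrac12\mathcal F|w|_\Sigma^2-C|w|_\Sigma^3.$$

Suppose that $\mathcal R(q)\to0$. Taking $w$ parallel to $\rho_q$ with $|w|_\Sigma^2=\mathcal R(q)$ shows that $|\rho_q|_\Sigma\to0$. Taking $w=\rho_q/\mathcal F$ then gives

$$\mathcal R(q)\ge(1-o(1))\,\frac{|\rho_q|_\Sigma^2}{2\mathcal F}.\tag{4.7}$$

By Pinsker's inequality, $m_q-\nabla\Lambda(\xi)\to0$ in $L^2$. So (4.6) gives $\sum_j\rho_q(j)\to\mathbb E[\nabla\Lambda(\xi)\cdot\xi]=\mathcal F$. With $\bar\rho=\rho_q/\sum_j\rho_q(j)$, identity (2.5) turns (4.7) into

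$$\mathcal R(q)\ge(1-o(1))\,\tfrac12\mathcal F\big(\kappa_L^{-1}+|\bar\rho-w^*|_\Sigma^2\big).\tag{4.8}$$

*Attainment.* Let $a$ be probability vectors with $a\Rightarrow g$. By (4.3) and Proposition 2.5(i) for $\hat\gamma$,

$$\mathcal R(q_a)\sim\tfrac12\mathcal F\,\mathcal E(g)\,\varepsilon_L.$$

By (4.5) and Proposition 2.5(iii), $q_a$ has response profile $g$.

*Part (i).* Attainment with $a=w^*$ and the bound (4.8) give the learning curve. For an efficient sequence, (4.8) forces $|\bar\rho-w^*|_\Sigma^2=o(\varepsilon_L)$. Proposition 2.5(ii) and (iii) then give the profile $\beta_*$.

*Part (ii).* We may pass to a subsequence along which $\mathcal R(q)\to0$. Let $a$ be the stated weights and put $v=\rho_q/\mathcal F-a$. The partial sums of $v$ tend to zero uniformly.

The sequence $a$, extended by zero, has total variation $O(1/L)$. So $\Sigma a$ has supremum and total variation $O(\varepsilon_L)$. Summation by parts gives $v^\top\Sigma a=o(\varepsilon_L)$, and hence

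$$|\rho_q/\mathcal F|_\Sigma^2\ge|a|_\Sigma^2-o(\varepsilon_L).$$

Now apply (4.7). The ratio exceeds one because $\beta_*$ is the unique minimizer of $\mathcal E$ (Appendix A) and is unbounded.

*Part (iii).* We claim that $\rho_q(j)^2\le CI_q(j)$. Let $\bar m$ be the $\mu$-average of $m_q$ over the variable $x_j$. Subtracting $\bar m$ from $m_q$ does not change $\rho_q(j)$. So $|\rho_q(j)|\le C\,\mathbb E|m_q-\bar m|$. By (2.1) and the $L^1$ Poincaré inequality on the ball,

$$|\rho_q(j)|\le C\,\mathbb E\Big[e^{C|Z_j|}\int|\nabla_{x_j}\log q|\,q\,d\mu\Big]\le C\,I_q(j)^{1/2}\Big(\mathbb E\Big[e^{2C|Z_j|}\int\frac{q^2}{q^*}\,d\mu\Big]\Big)^{1/2}.$$

The last factor is bounded by Hölder's inequality. For a finite vocabulary, $q$ is bounded by $1/\min_y\mu(\{y\})$, so changes in $q$ are at most a constant times changes in $\log q$. The same Cauchy–Schwarz step then proves the claim.

By part (i), for large $L$,

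$$\sum_{j\le\delta L}I_q(j)\ge\frac c{\delta L}\Big(\sum_{j\le\delta L}\rho_q(j)\Big)^2\ge\frac{c\,\delta^\alpha}L.$$

The same holds at the right end. So both boundary averages of $\mathfrak m_q$ are at least $c\,\delta^{\alpha-1}/C_1$. The middle average is at most $2$. ∎

### 4.5 Proof of Theorem 4.2

Choose $C_0$ so that the uniform weights satisfy $|a|_{\hat\Sigma}^2\le C_0\varepsilon_L/2$. The risk decreases along the flow. By (4.3) and continuity, the flow stays in $\mathcal C$ when $L$ is large. The set $\mathcal C$ is convex and contains $\hat w$.

Write $g=\nabla_a\mathcal R(q_a)$ and $y=|a-\hat w|_{\hat\Sigma}$. The flow is $\dot\vartheta_j=-a_j(g_j-a\cdot g)$, so it conserves $\sum_j\vartheta_j$. Since $\hat\Sigma\hat w$ is constant, (4.4) gives

$$\frac d{ds}\sum_j\hat w_je^{-\vartheta_j}=\frac{(\hat w-a)\cdot g}{\sum_ke^{\vartheta_k}}\le-\frac{y^2-\sigma_Ly}{\sum_ke^{\vartheta_k}}.$$

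Suppose that $y>2\sigma_L$ at all times. Then the positive sum on the left decreases. As $\hat w_j>0$, every logit is bounded below. By conservation, every logit is then also bounded above. The sum therefore decreases at a fixed positive rate, which is impossible. So $y\le2\sigma_L$ at some finite time $s_L$.

Integrating (4.4) along the segment from $\hat w$ to $a$ gives

$$\big|\mathcal R(q_a)-\mathcal R(q_{\hat w})-\tfrac12y^2\big|\le\sigma_Ly.$$

Hence $\mathcal R(q_a)\le\mathcal R(q_{\hat w})+4\sigma_L^2$ at time $s_L$, and so at all later times. The same inequality then gives $y\le4\sigma_L$ for all $s\ge s_L$.

For (i), the sequence $q_{\hat w}$ is efficient by the attainment step of Section 4.4, and $\sigma_L^2=o(\varepsilon_L)$. So the trained predictors are efficient, and Theorem 4.1(i) applies.

For (ii), we have $L|a-\hat w|^2\le CL\sigma_L^2=L^{1-2\alpha+o(1)}\to0$. Thus $a\Rightarrow\beta_*$. The influence is proportional to $a_j^2$, so its density converges to $\beta_\alpha$.

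For (iii), take $\mathsf W=W_V^\top W_V$. Formula (4.2) holds with another positive constant in place of $\mathcal F$. On the simplex, the risk equals $\frac12|a|^2_{\hat\Sigma}$ plus a constant. So the argument applies with $\sigma_L=1/L$. The input gradient of the loss at $j$ is again $a_j$ times a vector that does not depend on $j$. ∎

## 5 Conclusion and limitations

In this model, Lost-in-the-Middle is a property of optimal prediction. For the document task it persists in the long-context limit exactly when $\alpha<1$. In that regime every efficient architecture has a U-shaped response, gradient flow reaches it from a flat start, and the cost of removing it is known to leading order.

The results have four main limitations.

* The topics are Gaussian, with a covariance that is a mixture of exponentials. The evidence is spread over the context, so exact retrieval of a single marked fact is not covered.
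* The next-token law is proved for one topic dimension and for fractional noise.
* The training theorem concerns the position logits of one head, and gives no bound on $s_L$. For cross-entropy with $\alpha\le1/2$, it determines the response profile but not the adjoint density. Deep Transformers are covered by Theorem 4.1 if training makes them efficient, which we do not prove.
* Because the factor (4.1) is close to one, the loss exerts only weak pressure toward the U shape. We do not claim that this mechanism dominates architectural bias in existing models.

The theory suggests a test: train one architecture on sources with different memory exponents, and compare the boundary exponent of its influence density with $\alpha-1$.

## Appendix A. Proofs of the potential-theoretic results

**Proof of Lemma 2.4.** With $z=2-2\cos u$, the spectral density of $\gamma$ is

$$\varphi(u)=\int\frac{1-\lambda^2}{(1-\lambda)^2+\lambda z}\,\nu(d\lambda).$$

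This is a Stieltjes function of $z$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [20, Theorems 6.2 and 7.3]. That is,

$$\frac1\varphi=\omega_0+\omega_1z+\int_{(0,\infty)}\frac z{z+t}\,\varrho(dt),$$

with $\omega_0,\omega_1\ge0$ and a positive measure $\varrho$. For $t=(1-\lambda)^2/\lambda$,

$$\frac z{z+t}=\frac{1-\lambda}{1+\lambda}\sum_k\lambda^{|k|}(1-\cos ku).$$

Hence $1/\varphi=\omega_0+\sum_kJ(k)(1-\cos ku)$, where $J$ is a nearest-neighbor term plus a mixture of exponentials. So $J$ is convex on $k\ge1$. Since $1/\varphi$ is bounded, integrating in $u$ shows that $\omega<\infty$.

By Fourier inversion, the walk with these rates has Green function $\gamma$. Its trace on $W$ has the rates (2.4), and has the same Green function on $W\times W$. The generator of the trace is therefore $-Q^W$. ∎

**Proof of Proposition 2.5.** We use Karamata's theorem and Potter's bounds [4, Section 1.5], and work with one coordinate of $\zeta$.

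*(i).* The variance of a sum of $n$ consecutive terms is

$$\mathsf V(n)=\sum_{m=0}^{n-1}G(m)\sim\frac{nG(n)}{2-\alpha}.$$

This proves (i) for indicators of intervals and, by polarization, for step functions. The bound $|\Sigma|\le G(L)$ extends it to $L^2$.

*(ii).* Summing (2.4) over a row, with $W=[1,L]$, gives

$$e_j=\omega_0+\sum_{y\notin W}J(j-y)\,\mathbb P_y(\text{the walk never visits }W).$$

So $e$ is convex and symmetric, and it is nonincreasing on the left half. Also $e_1$ is nonincreasing in $L$. Positivity is clear if $\omega_0>0$. If $\omega_0=0$, transience rules out a nearest-neighbor walk, so $J(k)>0$ for all $k\ne0$. Since $e\ne0$, every $e_j$ is then positive.

We next bound the weights near the ends. The variable $\zeta_e$ has variance $\kappa_L$, and has covariance one with each $\zeta_i$, $i\in W$. Its conditional expectation given $\zeta_{j+1},\dots,\zeta_L$ therefore has variance $\kappa_{L-j}$. Hence

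$$\kappa_L-\kappa_{L-j}=\operatorname{Var}\Big(\sum_{i\le j}e_i\zeta_i\,\Big|\,\zeta_{j+1},\dots,\zeta_L\Big).$$

The case $j=1$ shows that $\kappa_L-\kappa_{L-1}$ is nonincreasing. With $\kappa_0=0$, this gives $\kappa_L-\kappa_{L-j}\le j\kappa_L/L$.

The conditional covariance matrix is the inverse of a principal block of $Q^W$. It is the Green function of a killed chain, so its entries are nonnegative. For $j\le(L+1)/2$, it follows that

$$\frac{j\kappa_L}L\ge e_j^2\operatorname{Var}\Big(\sum_{i\le j}\zeta_i\,\Big|\,\zeta_{j+1},\dots,\zeta_L\Big)\ge e_j^2D_j,\qquad D_j=\sum_{i,k=1}^j\big(\gamma(i-k)-\gamma(i+k)\big).$$

For the last inequality, write the conditional variance as a minimum over linear predictors and move the minimum inside the $\nu$-integral. For the covariance $\lambda^{|k|}$, the Markov property gives the value $\sum_{i,k\le j}(\lambda^{|i-k|}-\lambda^{i+k})$.

Each $D_j$ is positive. Since $\gamma(i+k)\le\gamma(i+k-1)$,

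$$D_j\ge2\mathsf V(j)-\tfrac12\mathsf V(2j)\sim(2-2^{1-\alpha})\mathsf V(j),\qquad\text{so}\qquad D_j\ge c\,jG(j).\tag{A.1}$$

Testing (2.5) with uniform weights gives $\kappa_L^{-1}\le\varepsilon_L$. Therefore

$$(Lw_j^*)^2\le\frac{jL}{\kappa_LD_j}\le C\,\frac{G(L)}{G(j)}\le C\Big(\frac Lj\Big)^{1-\alpha/2}.$$

The step functions $Lw^*_{\lceil pL\rceil}$ are thus dominated in $L^2$ and monotone on each half of $(0,1)$. By Helly's theorem they are precompact in $L^2$. By (i) and (2.5), every limit minimizes $\mathcal E$ among $L^2$ functions of integral one.

For $\alpha=1$, the unique minimizer is $1=\beta_*$. For $\alpha<1$, the Riesz kernel is strictly positive definite, and the identity of Pólya and Szegő [17] states that

$$\int_0^1\frac{[p'(1-p')]^{(\alpha-1)/2}}{|p-p'|^\alpha}\,dp'=\frac\pi{\cos(\pi\alpha/2)},\qquad0<p<1.\tag{A.2}$$

So $\beta_*\in L^2$ has constant potential and is the unique minimizer.

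*(iii).* For $|u|\le1/n$,

$$\sum_{i,k\le n}\big(\lambda^{|i-k|}-\lambda^{i+k}\big)\le2n\min\Big(\frac1{1-\lambda},\,n^2(1-\lambda)\Big)\le4n\,\frac{1-\lambda^2}{(1-\lambda)^2+\lambda z}.$$

Integrating in $\nu$ and using (A.1) gives $\varphi(u)\ge cG(n)$ for these $u$. Also $\varphi\ge c$ everywhere. By Parseval's identity and Cauchy–Schwarz, for $n\le L$,

$$\Big|\sum_{j\le n}v_j\Big|^2\le C|v|_\Sigma^2\int_0^\pi\frac{\min(L^2,u^{-2})}{\varphi(u)}\,du\le C|v|_\Sigma^2\Big(\frac L{G(L)}+\sum_{m\le L}\frac1{G(m)}\Big).$$

By Karamata's theorem, the last factor is at most $C/\varepsilon_L$. ∎

## References

1. R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2 (1974), 1095–1107.
2. I. Alabdulmohsin, V. Q. Tran, M. Dehghani. Fractal patterns may illuminate the success of next-token prediction. arXiv:2402.01825.
3. S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *Trans. ACL* 4 (2016).
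4. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.
5. B. D. Chowdhury. Lost in the middle at birth: an exact theory of Transformer position bias. arXiv:2603.10123.
6. M. Duerinckx, B. Geshkovski, S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213.
7. T. Funaki, H. Spohn. Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model. *Comm. Math. Phys.* 185 (1997).
8. C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14 (1980).
9. B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74 (1994).
10. H. Herasimchyk, R. Labryga, T. Prusina, S. Laue. A structural theory of position bias in Transformers. arXiv:2602.16837.
11. J. R. M. Hosking. Fractional differencing. *Biometrika* 68 (1981), 165–176.
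12. C. Huan, H. Yuan. An adjoint-sensitivity framework for lost-in-the-middle phenomena in causal residual Transformers. arXiv:2607.17696.
13. A. Inoue, Y. Kasahara. Explicit representation of finite predictor coefficients and its applications. *Ann. Statist.* 34 (2006).
14. N. F. Liu et al. Lost in the middle: how language models use long contexts. *Trans. ACL* 12 (2024).
15. Q. Ma, D. Wang, J. Liu, I. King. Make position uninformative: exchangeable self-distillation flattens the lost-in-the-middle curve. arXiv:2611.28638.
16. A. Naddaf, T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.* 183 (1997).
17. G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* 165 (1931).
18. N. Salvatore, H. Wang, Q. Zhang. Lost in the middle: an emergent property from information retrieval demands in LLMs. arXiv:2510.10276.
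19. A. Samarov, M. S. Taqqu. On the efficiency of the sample mean in long-memory noise. *J. Time Ser. Anal.* 9 (1988).
20. R. L. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.
21. X. Wu, Y. Wang, S. Jegelka, A. Jadbabaie. On the emergence of position bias in Transformers. *ICML*, 2025.
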